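# Learning Is Easier Than Evaluation for Well-Specified Minimax Policies with Smooth Two-Stage Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the return of an intervention depends on unidentified principal strata, the worst-case value loss of a policy is a non-smooth function of conditional outcome probabilities. Existing guarantees pay for this through the error made in locating the kinks. For $\beta$-Hölder probabilities on $[0,1]^d$, with no margin condition, that error is of order $n^{-\gamma}$, where $\gamma=\beta/(2\beta+d)$.

We obtain faster rates when the policy class contains the minimax policy, its VC dimension is at most $n^\nu$ with $\nu<d/(2\beta+d)$, and the covariate density is bounded above and below. Put $\rho_n=(\log n/n)^\gamma$. For the never-treat and always-treat benchmarks, a learner that stays in the class has excess loss $O(\rho_n/\log^2 n)$. A learner that may leave the class has excess loss at most $n^{-\gamma}e^{-\kappa\sqrt{\log n}}$. When a kink crosses the decision boundary, both rates are optimal in the worst case over such classes, the second up to the constant $\kappa$. In that case, estimating the loss difference of two fixed policies requires error of order at least $\rho_n/\log n$. For the oracle benchmark the upper bounds have one further term, of order at most $\rho_n/\log n$.

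## 1. Introduction

An intervention often acts in two stages: a person engages with it or not, and then completes the desired action or not. Its return depends on the person's joint counterfactual responses, which the data identify only partially.

The paper *A Minimax Approach for Optimal Intervention Policy Learning with Two-Stage Outcomes* (ICML 2026; henceforth MA26) therefore minimizes the worst-case value loss relative to a benchmark. Its Theorem 5.1 bounds the excess of this loss by

$$\text{complexity term}\;+\;\text{product of nuisance errors}\;+\;2|s|\,R_l(\hat\delta_l).$$

Here $s$ is a contrast of returns, and $R_l(\hat\delta_l)$ is the regret of a classifier that decides which branch of an identification bound applies. Its Theorem 5.2, for the oracle benchmark, adds a second classification regret and the excess losses of two auxiliary policies. Both proofs require the policy class $\Pi$ to contain the unrestricted minimax policy.

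Over a Hölder ball, no classifier has worst-case regret of smaller order than $n^{-\gamma}$ (Yang, 1999; Audibert & Tsybakov, 2007). One could try to estimate the loss directly, but that also has a limit, as Theorem 5.4(c) records.

We pass both limits. If $\Pi$ contains the optimal policy, the score may be multiplied by any positive weight without changing the optimum. Suitable weighted scores are much closer to polynomials than the score itself, and polynomials can be estimated accurately.

Call a learner *proper* if it returns a member of $\Pi$. Our contributions are as follows.

- Without any smoothness, we remove the two auxiliary-policy terms from Theorem 5.2 of MA26 and halve its classification terms (Corollary 4.2).
- Under Assumptions 3.1–3.3, for the never-treat and always-treat benchmarks, we give a proper learner with excess loss $O(\rho_n/\log^2 n)$. We also give an improper learner with excess loss at most $n^{-\gamma}e^{-\kappa\sqrt{\log n}}$, which beats $n^{-\gamma}$ by more than every power of $\log n$. Neither needs a margin condition or a propensity estimate (Theorems 5.2 and 5.3).
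- When a kink crosses the decision boundary, we prove matching lower bounds on two-policy classes, up to the constant in the exponent. Thus evaluation, proper learning and improper learning have three different worst-case rates (Theorem 5.4).
- For the oracle benchmark, the same upper bounds hold with an extra term for units near both kinks and the decision boundary at once. The total is always $o(n^{-\gamma})$. When such units are common, a factor $\log n$ remains between our upper and lower bounds.

## 2. Related Work

MA26 builds on Ben-Michael, Imai & Jiang (2024), who study counterfactual utilities and also use classification regrets. D'Adamo (2023) develops orthogonal scores for policy learning under ambiguity, and Ben-Michael (2025) treats bounds given by conditional linear programs. Zhang, Luo & He (2026) smooth the score and obtain terms $b^{-(1+\delta)}+b\|\hat\mu-\mu\|^2$, where $b$ is a smoothing parameter and $\delta>0$ is a margin exponent. Under a margin condition these bounds can be smaller than ours. They do not give $o(n^{-\gamma})$ uniformly over a Hölder ball.

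Polynomial approximation and moment matching for non-smooth functionals come from Lepski, Nemirovski & Spokoiny (1999), Cai & Low (2011), and Han, Jiao & Mukherjee (2020). Wu & Yang (2019) exploit the endpoint behavior of Chebyshev polynomials. We truncate products of estimators by the sparse-grid device used in multi-index Monte Carlo (Haji-Ali, Nobile & Tempone, 2016). Kallus (2021) uses the invariance of a well-specified policy under reweighting to reduce variance. We use it to reduce bias.

The improper learner draws on polynomial threshold functions. Its polynomial adapts the products of Newman (1964) and the construction of Beigel, Reingold & Spielman (1995) for intersections of halfspaces. Lemma C.1(b) is a continuous analogue of the degree lower bound of Sherstov (2013), which strengthens earlier work of Minsky and Papert and of O'Donnell and Servedio. We prove it by a maximal-term argument of Wiman–Valiron type.

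## 3. Preliminaries

### 3.1. Motivating Example

A platform offers a coupon ($T$), which a user may claim ($I$) before deciding whether to buy ($Y$). Users induced to buy yield positive returns, whether or not they claim. Users who claim and never buy may yield a negative return. In the notation below, $r_4<0<\min(r_2,r_5)$. Whenever such returns leave the value unidentified, our lower bounds apply to both the never-treat and the always-treat benchmark.

### 3.2. Notations and Assumptions

We observe $n$ independent copies of $(X,T,I,Y)$, where $T,I,Y$ are binary and $(I,Y)=(I(T),Y(T))$.

**Assumption 3.1.** The potential outcomes are independent of $T$ given $X$, and $\eta<\mathbb P(T=1\mid X)<1-\eta$ for some $\eta>0$. Also $I(0)=0$ and $Y(1)\ge Y(0)$.

The six strata are $(I(1),Y(0),Y(1))=000,001,011,100,101,111$. They have known returns $r_1,\dots,r_6$ and conditional probabilities $e_1(x),\dots,e_6(x)$. Let

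$$\mu_{ab|1}(x)=\mathbb P(I=a,Y=b\mid T=1,X=x),\qquad \mu_{1|0}(x)=\mathbb P(Y=1\mid T=0,X=x).$$

The vector $\mu=(\mu_{00|1},\mu_{01|1},\mu_{11|1},\mu_{1|0})$ lies in the polytope $\mathcal M\subset\mathbb R^4$ on which all four $\mu_{ab|1}$ are nonnegative and $0\le\mu_{1|0}\le\mu_{01|1}+\mu_{11|1}$. Every measurable map into $\mathcal M$ arises from a population satisfying Assumption 3.1.

A policy is a map $\pi:\mathcal X\to\{0,1\}$. Its worst-case value loss $R_{\sup}(\pi,\psi)$ is the largest value of $\mathbb E[(\psi-\pi)\sum_jr_je_j]$ compatible with the observed law. The benchmark $\psi$ is $\pi^0\equiv0$, $\pi^1\equiv1$, or the oracle $\pi^o=\mathbb 1\{\sum_jr_je_j\ge0\}$.

**Assumption 3.2.** The class $\Pi$ contains a policy $\pi^*$ that minimizes $R_{\sup}(\cdot,\psi)$ over all measurable policies.

**Assumption 3.3.** The covariate has a density on $[0,1]^d$ with values in $[f_0,1/f_0]$, where $f_0>0$. The derivatives of $\mu$ of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $H>0$. The VC dimension $V$ of $\Pi$ satisfies $1\le V\le n^\nu$, where $0\le\nu<d/(2\beta+d)$.

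The parameters $r,\eta,f_0,\beta,H,d,\nu$ are fixed and known. Positive constants $C$ and $\kappa$ depend only on them and may change between lines. We take $n$ sufficiently large and adopt the usual measurability conventions for suprema.

### 3.3. Policy Evaluation

As in MA26, $\sum_jr_je_j=se_2+c(\mu)$, where $s=r_2-r_3-r_5+r_6$ and

$$c=r_1\mu_{00|1}+r_3\mu_{01|1}+r_4\mu_{10|1}+r_5(\mu_{01|1}+\mu_{11|1}-\mu_{1|0})+r_6(\mu_{1|0}-\mu_{01|1}).$$

We assume $s\ne0$, since otherwise the value is identified. Put $z_l=\mu_{01|1}-\mu_{1|0}$ and $z_u=\mu_{1|0}-\mu_{11|1}$. The sharp range of $e_2$ is $[(z_l)_+,\ \mu_{01|1}-(z_u)_+]$ (MA26, Lemma 4.1). Hence the conditional return ranges between

$$b_L=A_0+(y_0)_+\quad\text{and}\quad b_U=A_1-(y_1)_+ .$$

Here $A_0,A_1$ are affine in $\mu$. The pair $(y_0,y_1)$ equals $|s|(z_l,z_u)$ if $s>0$ and $|s|(z_u,z_l)$ if $s<0$.

Pointwise maximization gives $R_{\sup}(\pi,\psi)=\text{const}-\mathbb E[\pi g]$, with $g$ as in the table. We work with the companion score $G$.

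| $\psi$ | $g$ | $G$ |
|---|---|---|
| $\pi^0$ | $b_L$ | $b_L$ |
| $\pi^1$ | $b_U$ | $b_U$ |
| $\pi^o$ | $(b_U)_+-(-b_L)_+$ | $b_L+b_U$ |

Thus $G=A+(y_0)_+-(y_1)_+$ with $A$ affine, and one of the two kinks is absent unless $\psi=\pi^o$. Since $b_L\le b_U$, the scores $g$ and $G$ have the same sign and $|g|\le|G|$. Therefore $(2\pi^*-1)G\ge0$ almost surely, and the excess loss satisfies

$$\mathcal E(\pi):=R_{\sup}(\pi,\psi)-R_{\sup}(\pi^*,\psi)=\mathbb E\big[|g|\,\mathbb 1\{\pi\ne\pi^*\}\big]\le\mathbb E\big[|G|\,\mathbb 1\{\pi\ne\pi^*\}\big].\tag{1}$$

## 4. The Sign-Preserving Approach

### 4.1. Surrogate Scores

A surrogate may exaggerate the magnitude of $G$ by any amount. Only a shortfall in the correct direction is charged.

**Lemma 4.1.** Suppose Assumptions 3.1 and 3.2 hold. Let $S$ and $\Delta\ge0$ be integrable functions with $(2\pi^*-1)S\ge|G|-\Delta$ almost surely on a set $\mathcal S$. If $\hat\pi$ maximizes a criterion $\hat\Psi$ over $\Pi$, then

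$$\mathbb E\big[\mathbb 1_{\mathcal S}|G|\mathbb 1\{\hat\pi\ne\pi^*\}\big]\le\mathbb E[\mathbb 1_{\mathcal S}\Delta]+2\sup_{\pi\in\Pi}\big|\hat\Psi(\pi)-\mathbb E[\mathbb 1_{\mathcal S}\pi S]\big|,$$

where the expectations are over a new covariate $X$.

This already sharpens the oracle bound of MA26. Let $\Gamma$ be their vector of doubly robust scores for $\mu$. Let $\hat\delta_l,\hat\delta_u$ be classifiers, with regrets $R_j=\mathbb E[|z_j|\mathbb 1\{\hat\delta_j\ne\mathbb 1\{z_j\ge0\}\}]$ for $j=l,u$. All fits use a separate sample, with fitted propensities in $[\eta,1-\eta]$ and fitted probabilities in $[0,1]$.

Put $\mathcal D=\mathbb E\|\mathbb E[\Gamma\mid X]-\mu(X)\|_1$. By Cauchy–Schwarz, $\mathcal D$ is at most a constant times their product of nuisance errors.

**Corollary 4.2.** Under Assumptions 3.1 and 3.2 with $\psi=\pi^o$, there is a proper learner such that, for each $t>0$, with probability at least $1-e^{-t^2/2}$,

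$$\mathcal E(\hat\pi)\le \frac{C_r}{\eta}\Big(\mathfrak R_n(\Pi)+\frac t{\sqrt n}\Big)+C_r\mathcal D+|s|(R_l+R_u).$$

Here $\mathfrak R_n$ is the Rademacher complexity and $C_r$ depends only on the returns.

### 4.2. Polynomial Scores

To remove the classification terms themselves, we use polynomial surrogates. Write $\|P\|_1$ for the sum of the absolute coefficients of a polynomial $P$.

**Lemma 4.3.** For every integer $m\ge2$, the following polynomials exist.

**(a)** A polynomial $J_m$ of degree at most $m$, with $\|J_m\|_1\le C6^m$ and $|J_m(y)-y_+|\le C/m$ on $[-1,1]$.

**(b)** A polynomial $S_m(a,y)$ of degree at most $m$, with $\|S_m\|_1\le3\cdot6^m$, and a weight $Q_m(y)\ge1$, such that on $[-1,1]^2$

$$|S_m(a,y)-Q_m(y)(a+y_+)|\le m^{-2}.$$

**(c)** A polynomial $D_m(a_1,a_2)$ of degree at most $100m^2$, with $\|D_m\|_1\le e^{100m^2}$, such that on $[-1,1]^2$, with $\varepsilon=2^{-m}$ and $w=\max(a_1,a_2)$,

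$$D_m\ge0\ \text{ if }w\ge0,\qquad D_m\le\varepsilon-\mathbb 1\{w\le-\varepsilon\}\ \text{ if }w\le0.$$

Part (a) is classical. Part (b) shows that reweighting squares the approximation error. Part (c) reaches exponentially fine resolution, but it detects only negative scores. Using it will require a union of policies.

## 5. Policy Learning from Data

### 5.1. Estimation of Polynomial Scores

Let $k=\lfloor\kappa_0\log n\rfloor$ for a small constant $\kappa_0\in(0,1]$. Reserve half of the sample, and write $\mathbb E_n$ for the average over its covariates.

From the other half, take a pilot sample and $k$ folds. Their sizes are independent Poisson variables, with mean $n/8$ for the pilot and $n/(8k)$ for each fold. The data run out with probability at most $e^{-\kappa n}$, and in that case we return any policy in $\Pi$. We may therefore analyze independent Poisson samples.

Piecewise polynomial regression on the pilot sample gives an estimate $\tilde\mu$ such that

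$$\|\tilde\mu-\mu\|_\infty\le C_0\rho_n\tag{2}$$

with probability at least $1-C/n$ (Appendix B). On this event, $v(x)=(\mu(x)-\tilde\mu(x))/(C_0\rho_n)$ lies in $[-1,1]^4$.

**Lemma 5.1.** Suppose Assumptions 3.1 and 3.3 hold and $\kappa_0$ is small enough. Condition on a pilot satisfying (2). Let $P_x$ be polynomials on $\mathbb R^4$, determined by $x$ and the pilot, with degree at most $k$ and $\|P_x\|_1\le e^k$. There is a statistic $\hat P(x)$, computed from the folds, such that every class $\mathcal F$ of binary functions with VC dimension $O(n^\nu)$ satisfies

$$\mathbb E\sup_{f\in\mathcal F}\Big|\mathbb E_n[f\hat P]-\mathbb E\big[f(X)P_X(v(X))\big]\Big|\le Cn^{-\kappa}.$$

### 5.2. Learning the Optimal Policy

Choose $t_n=C\rho_n$ so that each of $A,y_0,y_1$ changes by at most $t_n$ when $\mu$ moves by $C_0\rho_n$ in sup norm. Put $u=10t_n$. A tilde denotes evaluation at $\tilde\mu(x)$.

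Let $\mathcal X_{\rm far}=\{|\tilde G|>3t_n\}$. Under (2), on this set $G$ has the sign of $\tilde G$ and $|G|\le2|\tilde G|$.

Outside $\mathcal X_{\rm far}$, call a kink $y_i$ of $G$ *active* if $|\tilde y_i|\le t_n$. An inactive kink has a known sign and can be absorbed into the affine part. As a function of $v\in[-1,1]^4$, the rescaled score $G(\tilde\mu+C_0\rho_nv)/u$ then takes one of four forms.

| Region | Active kinks | $G/u$ | Polynomial $P_x$ |
|---|---|---|---|
| $\mathcal X_0$ | none | $a$ | $a$ |
| $\mathcal X_+$ | $y_0$ | $a+y_+$ | $S_m(a,y)$ |
| $\mathcal X_-$ | $y_1$ | $a-y'_+$ | $-S_m(-a,y')$ |
| $\mathcal X_2$ | both | $a+y_+-y'_+$ | $a+J_m(y)-J_m(y')$ |

The functions $a,y,y'$ are known and affine in $v$. On the whole cube, $|G/u|\le0.6$ and $|y|,|y'|\le0.2$. So $|a|\le1$ in every case, and $|a|\le0.8$ on $\mathcal X_\pm$.

An affine function bounded by one on the cube has coefficient norm at most one. Substituting such functions into a polynomial therefore does not increase its norm.

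**Algorithm 1 (proper).**

1. Take $m=\lfloor k/3\rfloor$. Define $P_x$ by the table, with $P_x=0$ on $\mathcal X_{\rm far}$.
2. Compute $\hat P$ by Lemma 5.1.
3. Return a maximizer over $\Pi$ of $\mathbb E_n[\pi\,(2\tilde G\,\mathbb 1_{\mathcal X_{\rm far}}+u\hat P)]$.

**Algorithm 2 (improper).**

1. Take $m=\lfloor\sqrt k/10\rfloor$ and $\varepsilon=2^{-m}$. Apply Lemma 5.1 to $D_m(a,a+y)\mathbb 1_{\mathcal X_+}$, and call the resulting statistic $\hat D$.
2. Let $\hat\Pi=\{\pi\in\Pi:\ \mathbb E_n[\pi(1-\pi')\hat D]\ge-\varepsilon\text{ for all }\pi'\in\Pi\}$.
3. Start with $\mathcal U=\emptyset$. While some $\pi\in\hat\Pi$ has $\mathbb E_n[\pi\mathbb 1_{\mathcal X_+\setminus\mathcal U}]>\sqrt\varepsilon$, add $\{\pi=1\}$ to $\mathcal U$. Within $\mathcal X_+$, treat exactly the units in $\mathcal U$.
4. On $\mathcal X_-$, apply steps 1–3 to $-G$ and $\{1-\pi:\pi\in\Pi\}$, and take the complement.
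5. On the remaining region, use Algorithm 1 with its score set to zero on $\mathcal X_+\cup\mathcal X_-$.

### 5.3. Excess Worst-case Expected Value Loss

Set $\tau_n=0$ for $\psi\in\{\pi^0,\pi^1\}$. For the oracle benchmark, set

$$\tau_n=\mathbb P\big(\max\{|G|,|y_0|,|y_1|\}\le u\big).$$

**Theorem 5.2.** Under Assumptions 3.1–3.3, Algorithm 1 returns $\hat\pi\in\Pi$ with

$$\mathbb E\,\mathcal E(\hat\pi)\le C\frac{\rho_n}{\log^2n}+C\tau_n\frac{\rho_n}{\log n}.$$

**Theorem 5.3.** Under Assumptions 3.1–3.3, Algorithm 2 returns a policy with

$$\mathbb E\,\mathcal E(\hat\pi)\le n^{-\gamma}e^{-\kappa\sqrt{\log n}}+C\tau_n\frac{\rho_n}{\log n}.$$

Since $\gamma<1/2$, both bounds are $o(n^{-\gamma})$ even when $\tau_n=1$.

On the triangle $\mathcal M\cap\{z_l=z_u=0\}$, the companion score of the oracle is

$$G=2r_1\mu_{00|1}+2r_4\mu_{10|1}+\bar r\mu_{01|1},\qquad\bar r=r_2+r_3+r_5+r_6.\tag{3}$$

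If $r_1,r_4,\bar r$ share a strict sign, compactness gives $\tau_n=0$ for all populations and all large $n$.

For the lower bounds, say that $(r,\psi)$ *has a corner* if $G=\pm\max(a_1,a_2)$ near some interior point $\mu^\circ$ of $\mathcal M$, where $a_1,a_2$ are affine, vanish at $\mu^\circ$, and have linearly independent gradients.

This is easy to check for $\psi\in\{\pi^0,\pi^1\}$. If the kink is $z_l$, then $\mathcal M\cap\{z_l=0\}$ is a simplex on which $G$ is affine, with vertex values $r_1,r_3,r_4,r_5$. A corner exists whenever these values include both strict signs. If the kink is $z_u$, the same holds with $r_1,r_2,r_4,r_6$.

**Theorem 5.4.** In each part, the supremum is over populations satisfying Assumptions 3.1–3.3 with uniform $X$ and known propensity $1/2$. Procedures may be randomized. In (a)–(c), suppose that $(r,\psi)$ has a corner.

**(a)** For $\Pi=\{\mathbb 1\{x_1<1/2\},\mathbb 1\{x_1\ge1/2\}\}$, every proper learner has $\sup\mathbb E\,\mathcal E(\hat\pi)\ge\kappa\rho_n/\log^2n$.

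**(b)** For $\Pi=\{\pi^0,\pi^1\}$, every learner, proper or not, has $\sup\mathbb E\,\mathcal E(\hat\pi)\ge n^{-\gamma}e^{-C\sqrt{\log n}}$.

**(c)** For $\Pi=\{\pi^0,\pi^1\}$, every estimator $\hat\theta$ of $\theta=R_{\sup}(\pi^0,\psi)-R_{\sup}(\pi^1,\psi)$ has $\sup\mathbb E|\hat\theta-\theta|\ge\kappa\rho_n/\log n$.

**(d)** Let $\psi=\pi^o$ and $\Pi=\{\pi^0,\pi^1\}$, and suppose $r_1,r_4,\bar r$ include both strict signs. Then every learner has $\sup\mathbb E\,\mathcal E(\hat\pi)\ge\kappa\rho_n/\log^2n$.

Parts (a) and (b) match the first terms of Theorems 5.2 and 5.3, the latter up to the constant in the exponent. Part (c) follows the classical argument for $L_1$ norms and is included for comparison. Part (d) shows that the second term of Theorem 5.3 cannot simply be deleted.

## 6. Conclusion

For smooth outcome probabilities and a well-specified class of moderate VC dimension, neither classification nor evaluation determines how fast a minimax policy can be learned. For the never-treat and always-treat benchmarks with a corner, the worst-case rates are $\rho_n/\log^2n$ for proper learning and $n^{-\gamma}e^{-\Theta(\sqrt{\log n})}$ for improper learning. In particular, no polynomial improvement over $n^{-\gamma}$ is possible there.

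Like Theorems 5.1 and 5.2 of MA26, our results have no budget constraint. We assume known smoothness and do not address computation. The exact oracle rate in the case of Theorem 5.4(d) remains open.

## A. Proofs in Section 4

**Proof of Lemma 4.1.** We have $\pi^*-\hat\pi=(2\pi^*-1)\mathbb 1\{\hat\pi\ne\pi^*\}$. So the left side is at most $\mathbb E[\mathbb 1_{\mathcal S}\Delta]+\mathbb E[\mathbb 1_{\mathcal S}(\pi^*-\hat\pi)S]$. Now use $\hat\Psi(\pi^*)\le\hat\Psi(\hat\pi)$. ∎

**Proof of Corollary 4.2.** Obtain $S$ from $G$ by replacing $(z_j)_+$ with $\hat\delta_jz_j$ for $j=l,u$. Lemma 4.1 applies with $\Delta=|S-G|$, and $\mathbb E\Delta\le|s|(R_l+R_u)$.

The function $S$ is affine in $\mu$ with bounded coefficients. Let $\hat\Psi(\pi)$ be the sample mean of $\pi S$ with $\Gamma$ in place of $\mu$. Its bias is at most $C_r\mathcal D$, and its summands are bounded by $C_r/\eta$. Symmetrization, contraction and the bounded-differences inequality give the remaining term. ∎

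**Proof of Lemma 4.3.** Let $T_m$ be the Chebyshev polynomial of degree $m$.

(a) Jackson's theorem gives the approximation. The approximant is bounded on $[-1,1]$, so its Chebyshev coefficients are bounded. The norm bound follows from $\|T_j\|_1\le3^j$.

(b) Define

$$F(y)=\frac{1-T_m(1-2y)}{2m^2y}.$$

For $y=\sin^2\vartheta$ we have $F=\sin^2(m\vartheta)/(m^2\sin^2\vartheta)$. Thus $F\ge0$ and $yF(y)\le m^{-2}$ on $[0,1]$. For $y=-\sinh^2\vartheta$ we have $F=\sinh^2(m\vartheta)/(m^2\sinh^2\vartheta)\ge1$. The coefficients of $T_m(1-2y)$ alternate in sign, so $\|F\|_1\le T_m(3)\le6^m$.

Put $Q_m=F(y)+F(-y)$ and $S_m=aQ_m+yF(-y)$. Then $Q_m\ge1$. Checking the two signs of $y$ gives

$$S_m-Q_m(a+y_+)=-|y|F(|y|),$$

which is at most $m^{-2}$ in absolute value.

(c) Let $W(a)=\prod_{i=0}^{3m}(1+2^ia)^2$. For $a\ge0$, we have $W(a)\ge\max\{1,W(-a)\}$. For $\varepsilon^3\le a\le1$, some index has $2^ia\in[1,2]$, and so $W(-a)\le W(a)/9$. Define

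$$N=W(a_1)W(-a_2)+W(-a_1)W(a_2)-W(-a_1)W(-a_2),\qquad D_m=2\Big(\frac{a_1a_2}{\varepsilon^2}\Big)^{44m}N.$$

We have $\|W\|_1\le2^{(3m+1)(3m+2)}\le2^{20m^2}$, and hence $\|N\|_1\le2^{42m^2}$. Thus $\|D_m\|_1\le2^{131m^2}\le e^{100m^2}$. The degree is at most $100m+4\le100m^2$. There are three cases.

- If $w\ge0$, then $W(a_i)\ge W(-a_i)$ for some $i$. So $N\ge0$ and $D_m\ge0$.
- If $w\le-\varepsilon^3$, then $N\le-\frac79W(-a_1)W(-a_2)\le-\frac79$, so $D_m\le0$. If also $w\le-\varepsilon$, then $a_1a_2\ge\varepsilon^2$ and $D_m\le-1$.
- If $-\varepsilon^3<w\le0$, then $|a_1a_2|\le\varepsilon^3$. So $|D_m|\le2\varepsilon^{44m}2^{42m^2}=2^{1-2m^2}\le\varepsilon$. ∎

## B. Proofs in Section 5.1

**Local regression and proof of (2).** Take a Poisson sample of mean size $n'$ and a grid of cubes of side $b$. In each cube and treatment arm, regress the outcome indicators on polynomials of degree less than $\beta$, in rescaled coordinates.

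Return zero unless two conditions hold. The cube must contain at most $2n'b^d/f_0$ points. The Gram matrix must have least eigenvalue at least $\kappa n'b^d$. For small enough $\kappa$, the density bounds, overlap and Bernstein's inequality show that these conditions fail with probability at most $Ce^{-\kappa n'b^d}$.

When they hold, the estimate at $x$ is a weighted sum of outcomes. The weights depend only on the covariates and treatments, reproduce polynomials, and are at most $C/(n'b^d)$ in size. Taylor's theorem then gives, uniformly in $x$,

$$|\mathbb E\hat\mu(x)-\mu(x)|\le Cb^\beta+Ce^{-\kappa n'b^d},\qquad\mathbb E|\hat\mu(x)-\mu(x)|^2\le Cb^{2\beta}+\frac C{n'b^d}.\tag{4}$$

For the pilot, use side $h\asymp(\log n/n)^{1/(2\beta+d)}$ with $1/h$ an integer. Apply Hoeffding's inequality to each fitted coefficient, conditionally on the design. A union bound over the $h^{-d}$ cubes gives (2).

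**Proof of Lemma 5.1.** Put $\omega=\min\{\gamma,\ d/(2\beta+d)-\nu\}>0$. Let $M$ be the largest integer with $2^{dM}\le n^{\omega/4}$.

*Step 1: increments.* For $0\le\ell\le M$, let $\hat\mu_{i,\ell}$ be the estimate from fold $i$ with side $h2^{-\ell}$. Put

$$\hat v_{i,\ell}=\frac{\hat\mu_{i,\ell}-\tilde\mu}{C_0\rho_n},\qquad Z_{i,0}=\hat v_{i,0},\qquad Z_{i,\ell}=\hat v_{i,\ell}-\hat v_{i,\ell-1}\quad(\ell\ge1).$$

Each fold has mean size $n'\ge n/(8\log n)$. Hence $1/(n'h^d)\le C\rho_n^2$ and $n'h^d2^{-dM}\ge n^\gamma$. The exponential term in (4) is therefore negligible, and for each $x$,

$$|\mathbb EZ_{i,\ell}|\le C2^{-\beta\ell},\qquad(\mathbb E|Z_{i,\ell}|^2)^{1/2}\le C2^{d\ell/2},\qquad|v-\mathbb E\hat v_{i,M}|\le C2^{-\beta(M+1)}.\tag{5}$$

These constants do not depend on $\kappa_0$.

*Step 2: monomials.* Estimate the monomial $v_{q_1}\cdots v_{q_j}$, for $j\le k$, by

$$\sum_{\ell_1+\dots+\ell_j\le M}\ \prod_{i=1}^j(Z_{i,\ell_i})_{q_i}.$$

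The empty monomial is estimated by one. Define $\hat P(x)$ by linearity.

Regard $v-\mathbb E\hat v_{i,M}$ as a final mean increment of level $M+1$, so that the mean increments sum to $v$. The folds are independent. Writing $|\ell|=\sum_i\ell_i$, the bias for one monomial is therefore at most

$$\sum_{|\ell|>M}C^j2^{-\beta|\ell|}\le2^{-\beta M/2}\sum_{\ell\in\mathbb N_0^j}C^j2^{-\beta|\ell|/2}\le C_1^k2^{-\beta M/2}.$$

By the triangle inequality, the $L_2$ norm of its estimator is at most

$$\sum_{|\ell|\le M}C^j2^{d|\ell|/2}\le2^{dM}\sum_{\ell\in\mathbb N_0^j}C^j2^{-d|\ell|/2}\le C_1^k2^{dM}.$$

Since $\|P_x\|_1\le e^k$, it follows that

$$|\mathbb E\hat P(x)-P_x(v(x))|\le C(eC_1)^kn^{-\beta\omega/(8d)},\qquad(\mathbb E\hat P(x)^2)^{1/2}\le(eC_1)^kn^{\omega/4}.\tag{6}$$

*Step 3: uniformity.* A binary class of VC dimension $V'\ge1$ has $L_2$ covering numbers at most $(C/\delta)^{CV'}$ at radius $\delta\in(0,1)$, under every probability measure (van der Vaart & Wellner, 1996, Theorem 2.6.4). Let $\|\cdot\|$ be the $L_2(\mathbb P_X)$ norm. Conditionally on the folds, symmetrization and Dudley's entropy bound give

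$$\mathbb E\sup_f\Big|\mathbb E_n[f\hat P]-\int f\hat P\,d\mathbb P_X\Big|\le C\sqrt{n^\nu/n}\,\|\hat P\|.$$

It remains to control $\int f(\hat P-\mathbb E\hat P)\,d\mathbb P_X$. On each cube $B$ of side $h$, the function $\hat P$ uses only fold data in $B$. These restrictions are independent because the folds are Poisson samples. Symmetrization reduces the problem to the Rademacher process $\sum_B\sigma_B\int_Bf\hat P\,d\mathbb P_X$. By Cauchy–Schwarz, its increments satisfy

$$\sum_B\Big(\int_B(f-f')\hat P\,d\mathbb P_X\Big)^2\le Ch^d\int(f-f')^2\hat P^2\,d\mathbb P_X.$$

Dudley's bound shows that its expected absolute supremum, given $\hat P$, is at most $C\sqrt{n^\nu h^d}\,\|\hat P\|$.

We have $1/n\le h^d$ and $n^\nu h^d\le Cn^{-\omega}\log n$. Together with (6), the total error is at most

$$C(eC_1)^k\big\{n^{-\beta\omega/(8d)}+n^{-\omega/4}\sqrt{\log n}\big\}.$$

This is at most $Cn^{-\kappa}$ when $\kappa_0$ is small enough. ∎

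## C. Proofs in Section 5.3

### C.1. Upper Bounds

The excess loss is bounded, so failure of (2) or of the sample split contributes $O(1/n)$. We condition on a pilot satisfying (2). By Lemma 4.3, the polynomials in both algorithms meet the degree and norm conditions of Lemma 5.1. Also $\mathbb P(\mathcal X_2)\le\tau_n$.

**Proof of Theorem 5.2.** Let $S(x)=2\tilde G(x)\mathbb 1_{\mathcal X_{\rm far}}(x)+uP_x(v(x))$. Recall that $(2\pi^*-1)G=|G|$ almost surely. By Lemma 4.3(a,b), we have $(2\pi^*-1)S\ge|G|-\Delta$ with

$$\Delta=um^{-2}\,\mathbb 1_{\mathcal X_+\cup\mathcal X_-}+Cum^{-1}\,\mathbb 1_{\mathcal X_2}.$$

The expected uniform error of the criterion is at most $C\sqrt{V/n}+Cun^{-\kappa}$. The first term is the VC bound for the bounded function $2\tilde G\mathbb 1_{\mathcal X_{\rm far}}$, and the second comes from Lemma 5.1. Since $1-\nu>2\gamma$, both are $O(\rho_nn^{-\kappa})$. Apply Lemma 4.1 and (1), with $u\asymp\rho_n$ and $m\asymp\log n$. ∎

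**Proof of Theorem 5.3.** We bound the right side of (1) region by region. Outside $\mathcal X_+\cup\mathcal X_-$, the preceding proof gives $C\rho_n(n^{-\kappa}+\tau_n/\log n)$. By symmetry, it remains to treat $\mathcal X_+$, where $G/u=\max(a,a+y)$ and $|G|\le u$.

Let $D(x)$ be the value of the polynomial of step 1 at $v(x)$. The class $\{\pi(1-\pi'):\pi,\pi'\in\Pi\}$ has VC dimension $O(V)$. By Lemma 5.1 and Markov's inequality, with probability at least $1-Cn^{-\kappa}/\varepsilon$,

$$\sup_{\pi,\pi'\in\Pi}\big|\mathbb E_n[\pi(1-\pi')\hat D]-\mathbb E[\pi(1-\pi')D]\big|\le\varepsilon.\tag{7}$$

Assume (7). On $\{\pi^*=1\}$ we have $G\ge0$ and hence $D\ge0$. It follows that $\pi^*\in\hat\Pi$.

*Units wrongly treated.* For $\pi\in\hat\Pi$, take $\pi'=\pi^*$ in the definition of $\hat\Pi$. Since $G\le0$ on $\{\pi^*=0\}$, Lemma 4.3(c) and (7) give

$$-2\varepsilon\le\mathbb E[\pi(1-\pi^*)D]\le\varepsilon-\mathbb P(X\in\mathcal X_+,\ \pi=1,\ \pi^*=0,\ G\le-u\varepsilon).$$

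So the last probability is at most $3\varepsilon$. Step 3 adds at most $J=\varepsilon^{-1/2}$ policies. Wrongly treated units therefore contribute at most $u(\varepsilon+3\varepsilon J)\le4u\sqrt\varepsilon$.

*Units wrongly untreated.* Since $\pi^*\in\hat\Pi$, termination of step 3 gives $\mathbb E_n[\pi^*\mathbb 1_{\mathcal X_+\setminus\mathcal U}]\le\sqrt\varepsilon$. This function belongs to a class, fixed given the pilot, of VC dimension $O(VJ\log(2J))$. As $J=n^{o(1)}$, the expected uniform deviation over that class is $O(n^{-\kappa})$. These units thus contribute at most $u(\sqrt\varepsilon+Cn^{-\kappa})$ in expectation.

When (7) fails, the contribution of $\mathcal X_+$ is at most $u$. Its total expected contribution is therefore at most $Cu(\sqrt\varepsilon+n^{-\kappa}/\varepsilon)$. Finally, $\log(1/\varepsilon)\asymp\sqrt{\log n}$. Constants and powers of $\log n$ are absorbed by decreasing $\kappa$. ∎

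### C.2. Lower Bounds

Say that two probability measures are *$k$-matched* if their moments of total degree at most $k$ agree. In this section $k$ and $h$ are chosen afresh.

**Lemma C.1.** For each $k\ge1$, there are $k$-matched pairs of the following kinds.

**(a)** $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{k^{-2}\}$, with $\nu_0\{0\}\ge1/2$ and $\nu_1\{k^{-2}\}\ge e^{-2}/2$.

**(b)** $\nu_-$ and $\nu_+$ on $[-1,1]^2$, supported on $\{\max(a_1,a_2)\le-e^{-13k}\}$ and $\{\max(a_1,a_2)\ge e^{-13k}\}$ respectively.

**(c)** Two measures on $[-1,1]$ under which the means of $a_+$ differ by at least $\kappa/k$.

*Proof.* (a) By Chebyshev's extremal inequality, every polynomial $P$ of degree at most $k$ satisfies

$$|P(k^{-2})|\le T_k(1+2k^{-2})\sup_{[-1,0]}|P|\le e^2\sup_{[-1,0]}|P|.$$

By the Hahn–Banach and Riesz theorems, evaluation at $k^{-2}$ is represented on these polynomials by a signed measure $\sigma=\sigma_+-\sigma_-$ on $[-1,0]$ of total variation at most $e^2$. The measures $\sigma_+$ and $\delta_{k^{-2}}+\sigma_-$ have equal moments through degree $k$. Their common mass lies in $[1,e^2]$. Normalize them and average each with $\delta_0$.

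(b) If no such pair exists, the compact convex sets of moment vectors for the two supports are disjoint. Then some polynomial $P=\sum c_{ij}a_1^ia_2^j$ of degree at most $k$ is strictly negative on the first support and strictly positive on the second. Put

$$\Phi(p,q)=\max_{c_{ij}\ne0}\{\log|c_{ij}|+ip+jq\}.$$

On each horizontal or vertical line, $\Phi$ is convex with slopes in $\{0,\dots,k\}$, so it has at most $k$ breakpoints. Consider the points of $[-13k,0]^2$ that lie within distance 3 of a breakpoint along their horizontal or vertical line. They have area at most $2\cdot6k\cdot13k<(13k)^2$.

At any other point $(p,q)$ of the square, $\Phi$ is affine on both axis-parallel segments of half-length 3. Call the slopes $i^*$ and $j^*$. Comparing each term with $\Phi$ at the four endpoints gives

$$\log|c_{ij}|+ip+jq\le\Phi(p,q)-3\max\{|i-i^*|,|j-j^*|\}.$$

So the monomial $(i^*,j^*)$ is the largest at $(e^p,e^q)$. The other monomials sum in absolute value to at most $\sum_{l\ge1}8le^{-3l}<1$ times its size.

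At the four points $(\pm e^p,\pm e^q)$, the polynomial $P$ thus has the signs of a single monomial. The product of these four signs is positive. But exactly one of the points lies in the first support and the other three lie in the second, which is a contradiction.

(c) By Bernstein's theorem, the best uniform approximation of $|a|$ on $[-1,1]$ by polynomials of degree $k$ has error at least $\kappa/k$. By duality, some $k$-matched pair has means of $|a|$ that differ by twice this error (see Cai & Low, 2011). Now use $a_+=(a+|a|)/2$. ∎

**Proof of Theorem 5.4.** *Construction.* For (a)–(c), exchange the two actions if necessary so that $G=\max(a_1,a_2)$ near $\mu^\circ$. We also have $g=G$ near $\mu^\circ$. For the oracle this holds because $b_L<b_U$ in the interior of $\mathcal M$, so that $b_L<0<b_U$ at $\mu^\circ$.

Choose directions $w_1,w_2$ dual to the gradients of $a_1,a_2$. Divide $[0,1]^d$ into cubes $B$ of side $h$, with $1/h$ even. Let $\varphi_B$ be the rescaling to $B$ of a fixed nonzero smooth function $0\le\varphi\le1$ supported in $(0,1)^d$. Set

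$$\mu(x)=\mu^\circ+\alpha\sum_B\varphi_B(x)\,(a^B_1w_1+a^B_2w_2),\qquad\alpha=\kappa h^\beta,\quad a^B\in[-1,1]^2.$$

For small $\kappa$ and $h$, this map takes values in $\mathcal M$ and has Hölder constant at most $H/2$. On $B$ we have $g=\alpha\varphi_B\max(a_1^B,a_2^B)$.

*Indistinguishability.* Consider two priors under which the $a^B$ are independent, with $k$-matched laws in each cube. Relative to $\mu^\circ$, an observation in $B$ has likelihood ratio $1+\langle a^B,\xi_i\rangle$. Under $\mu^\circ$ and given the covariates, the $\xi_i$ are independent and centered, with $\|\xi_i\|_1\le C_2\alpha$.

Expand the product of these ratios over subsets of the $n_B$ observations in $B$. Subsets of size at most $k$ cancel between the two priors, and terms from distinct subsets are orthogonal. The squared $L_2$ distance between the two mixture likelihood ratios is therefore at most

$$4\sum_{j>k}\binom{n_B}{j}(C_2\alpha)^{2j}.$$

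Given the covariates, the cubes are independent. Also $\mathbb E\binom{n_B}j\le(nh^d)^j/j!$. By Jensen's inequality, the two laws of the full sample satisfy

$$\mathrm{TV}\le h^{-d}\Big(\sum_{j>k}\frac{\lambda^j}{j!}\Big)^{1/2},\qquad\lambda=C_2^2\alpha^2nh^d.\tag{8}$$

We use two calibrations. In each, $h$ is chosen so that $\lambda$ is at most, and of the same order as, the stated value.

- **(I)** $k=\lceil3\log n\rceil$ and $\lambda\le k/e^2$. Then $\alpha\asymp\rho_n$.
- **(II)** $k=\lceil\sqrt{\log n}\rceil$ and $\lambda\le e^{-3k}$. Then $\alpha\asymp n^{-\gamma}e^{-3\gamma k}$.

In both cases the sum in (8) is at most $n^{-3}$ and $h^{-d}\le n$. Hence $\mathrm{TV}\le n^{-1/2}$.

*Part (a).* Use (I) and set $a_2^B=0$. Under the first prior, draw $a_1^B$ from $\nu_1$ in the left half of $[0,1]^d$ and from $\nu_0$ in the right half. Under the second prior, exchange the halves.

Then $g\ge0$ on the $\nu_1$ half and $g=0$ on the other half, so treating exactly the $\nu_1$ half is optimal. By the law of large numbers, with prior probability tending to one the other member of $\Pi$ has excess loss at least $\kappa\alpha k^{-2}$. A proper learner selects that member with average probability at least $(1-\mathrm{TV})/2$. This proves (a).

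*Part (b).* Use (II). Draw all $a^B$ from $\nu_+$, or all from $\nu_-$. The policies $\pi^1$ and $\pi^0$ are optimal in the respective cases.

Let $\bar\pi$ be the average of $\hat\pi$ with weight $\sum_B\varphi_B$. The excess losses under the two priors are at least $\kappa\alpha e^{-13k}(1-\bar\pi)$ and $\kappa\alpha e^{-13k}\bar\pi$. Their expectations sum to at least $\kappa\alpha e^{-13k}(1-\mathrm{TV})$. This proves (b).

Neither part depends on ties. Add $\pm n^{-2}(1/2-x_1)(w_1+w_2)$ to $\mu$ in (a), or $\pm n^{-2}(w_1+w_2)$ in (b), with the sign determined by the prior. The optimal policy becomes almost surely unique. The sample laws change by $O(1/n)$ in total variation and the excess losses by $O(n^{-2})$.

*Part (c).* Use (I), set $a_2^B=0$, and draw the $a_1^B$ from either measure of Lemma C.1(c). Then $g\ge0$, so Assumption 3.2 holds. The prior means of $\theta=\mathbb Eg$ differ by at least $\kappa\alpha/k$. Its prior standard deviations are $O(\alpha h^{d/2})=o(\alpha/k)$. Comparing $\hat\theta$ with the midpoint of the two means gives a test between the priors, whose two error probabilities sum to at least $1-\mathrm{TV}$. This proves (c).

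*Part (d).* By (3), there is an interior point $\mu^\circ$ at which $A,y_0,y_1$ all vanish, and their gradients are linearly independent. Choose $w_1,w_2$ that leave $A$ unchanged and are dual to $y_0,y_1$. The same construction now gives

$$g=\alpha\varphi_B\{(a_1^B)_+-(a_2^B)_+\}\quad\text{on }B.$$

Use (I). Draw all $a^B$ from $\nu_1\otimes\nu_0$, or all from $\nu_0\otimes\nu_1$. These laws are $k$-matched, and the respective optimal policies are $\pi^1$ and $\pi^0$.

Fix a cube $B$. Condition the first prior on $a^B=(k^{-2},0)$ and the second on $a^B=(0,k^{-2})$. Each event has probability at least $e^{-2}/4$. The other cubes contribute at most $n^{-1/2}$ to the total variation between the two conditional sample laws. The cube $B$ contributes at most $(e^{\lambda/k^4}-1)^{1/2}=o(1)$, by the same expansion with amplitude $\alpha k^{-2}$ and no moments matched.

Apply the argument of (b) to the $\varphi_B$-weighted average of $\hat\pi$. The expected excess losses on $B$ under the two priors then sum to at least $\kappa\alpha k^{-2}h^d$. Summing over the cubes proves (d). ∎
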